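# Optimal Fixed-Instance Rates for Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in matching markets with linear utilities and stochastic contexts. Under a margin condition, Lin, Mauras, Perchet and Merlis (2026) proved that the minimax player-optimal stable regret is $\tilde\Theta(T^{2/3})$, using a hard market that changes with the horizon $T$. We determine how far this rate can be improved when the market stays fixed. Under the same condition, one algorithm has regret $O(\sqrt T)$ on every instance, and no faster rate is attainable. The exponent $1/2$ is also optimal at almost every preference parameter, with no margin condition. We identify the price of this improvement: for $1/2\le\alpha\le2/3$, fixed-instance exponent $\alpha$ costs worst-case exponent exactly $1-\alpha/2$. Stability behaves differently. When arms outnumber players, the best fixed-instance rate for the number of unstable rounds is $\sqrt T$ if the arms' rankings are acyclic in Ergin's sense. For every other profile of rankings it is $T^{2/3}$, up to logarithms.

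## 1 Introduction

Two-sided matching markets describe how workers find jobs and students find schools. When preferences are known, deferred acceptance computes the stable matching that is best for the proposing side (Gale and Shapley, 1962). On an online platform, preferences have to be learned from the matches themselves. Each participant's reward is then compared with what that stable matching would have paid (Liu et al., 2020).

Lin et al. (2026) study this problem when arms arrive with fresh features in every round. Their BARB algorithm has regret $\tilde O(T^{2/3})$ provided that utility differences below $\Delta$ have probability $O(\Delta)$, and they prove a matching lower bound. As they note in a footnote, the market in that lower bound depends on $T$. Its difficulty comes from a match that the benchmark makes in only a $T^{-1/3}$ fraction of the rounds.

A platform, however, faces one market and keeps operating in it. We therefore ask whether a single market can force regret $T^{2/3}$ as $T\to\infty$.

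It cannot. In a fixed market, each feature direction is either used by a player's benchmark arms at a linear rate or never used. Directions of the first kind are learned for free. Directions of the second kind may still affect the stable matching, but treating them pessimistically harms no player. Pessimism can make the matching unstable, and we show that this is where the exponent $2/3$ persists.

### 1.1 Main Contributions

We describe the results for the margin condition of Lin et al. The theorems cover every margin exponent $\gamma\in(0,2)$, with $1-\gamma/2$ in place of $1/2$ and $2/(2+\gamma)$ in place of $2/3$.

**The Optimal Fixed-Instance Rate.** An anytime algorithm has regret $O(\sqrt T)$ on every instance (Theorem 3.1). It needs no eigenvalue condition, no density and no independence across arms. No faster rate holds on every instance (Theorem 3.2).

**The Price of Beating the Minimax Rate.** We determine the frontier between the fixed-instance exponent and the worst-case exponent (Theorem 3.3). In particular, there is one fixed market on which every minimax-optimal policy, including BARB, has regret exponent $2/3$.

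**Almost Every Preference Parameter.** For any distribution of distinct contexts, the regret is at most $T^{1/2+o(1)}$ at almost every parameter. This exponent is also optimal (Theorem 3.4).

**A Dichotomy for Stability.** The fixed-instance exponent for unstable rounds is $1/2$ or $2/3$, according to whether the arms' rankings are acyclic (Theorem 4.1). With cyclic rankings, finding *any* stable matching is polynomially harder than giving every player the utility of her *best* one.

### 1.2 Related Work

**Bandit Learning in Matching Markets.** The closest work is Lin et al. (2026). We reuse their exploration rule and their test for separated confidence intervals, and our three-player markets modify their construction. Li et al. (2022) and Parikh et al. (2024) obtain logarithmic contextual regret under a deterministic gap and spectral assumptions. In static markets, Basu (2025) proves instance-dependent lower bounds for unstable rounds, and Xu et al. (2026) characterize the logarithmic regret coefficients under a common ranking. Liu et al. (2020) and Li et al. (2022) observe that optimism fails when a player overrates an arm she never receives. The market in Section 4 uses the same rejection chain to obtain a lower bound for all policies.

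**Linear Contextual Bandits.** Combining a coarse estimator from forced samples with a finer one is due to Goldenshluger and Zeevi (2013). Hao et al. (2020) and Papini et al. (2021) show that exploration is essentially free when the optimal features span the whole space. We make no such assumption. Outside their span we use pessimism, a standard device in offline learning (Jin et al., 2021).

**Fixed-Instance Rates and Matching Theory.** Our notion of rate, and the use of a random infinite word to extract one hard instance, come from Antos and Lugosi (1998) and Bousquet et al. (2021). Theorem 3.3 is a superefficiency trade-off in the spirit of Brown and Low (1996). Lemma A.1 is a form of the weak Maskin monotonicity of deferred acceptance (Kojima and Manea, 2010). Ergin (2002) introduced acyclicity to characterize when that mechanism is efficient.

## 2 Problem Formulation

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$ and $K\ge2$.

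### 2.1 Preference Structure

Each arm $a$ has a fixed, known, strict ranking $\succ_a$ of the players. In round $t$, the platform observes contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$. These tuples are i.i.d. across rounds with an unknown joint law $\mathcal D$. Utilities are
$$U_{ij}(t)=\theta_i^\top x_j(t).$$
We rescale the boundedness assumptions of Lin et al. so that $\|\theta_i\|\le1$ and $\|x_j\|\le1/2$.

The platform chooses a matching $\mu_t$. For each matched player it observes $y_i(t)=U_{i,\mu_t(i)}(t)+\epsilon_i(t)$, and an unmatched player receives zero. The noises are i.i.d., centered, $R$-subgaussian and independent of the contexts. An *instance* is a pair $(\mathcal D,\theta)$.

Let $\delta_{\min}=\min_i\min_{j\ne j'}|U_{ij}-U_{ij'}|$, and fix $\gamma\in(0,2)$.

**Assumption 1 (Margin).** There is $c>0$ such that $\mathbb P(\delta_{\min}\le\Delta)\le c\Delta^\gamma$ for all $\Delta>0$.

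Assumption 5 of Lin et al. is the case $\gamma=1$. For general $\gamma$, their Theorem 3.1 gives regret $\tilde O(T^{2/(2+\gamma)})$.

### 2.2 Matching and Stability

All partners are acceptable. A matching is *stable* if no player and arm both prefer each other to their assignments. We write $\mathrm{DA}(U)$ for the output of player-proposing deferred acceptance, with ties broken by index. The benchmark is $\mu_t^*=\mathrm{DA}(U(t))$.

**Definition 1 (Ergin, 2002).** The arms' rankings are *cyclic* if there are distinct players $p,p',p''$ and distinct arms $a,a'$ with
$$p\succ_a p'\succ_a p''\qquad\text{and}\qquad p''\succ_{a'}p.$$
Otherwise they are *acyclic*.

A ranking common to all arms is acyclic. If some player's rank differs by at least two between two arms, then two players overtake her and the rankings are cyclic.

### 2.3 Regret Definition

The player-optimal stable regret is
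$$\mathrm{Reg}_i(T)=\mathbb E\sum_{t\le T}\big(U_{i,\mu_t^*(i)}(t)-y_i(t)\big),\qquad \mathrm{Reg}(T)=\max_i\mathrm{Reg}_i(T).$$
Let $\mathrm{Ins}(T)$ be the expected number of unstable rounds, and let $\mathrm{Mis}(T)$ be the expected number of rounds with $\mu_t\ne\mu_t^*$. Both $\mathrm{Reg}(T)$ and $\mathrm{Ins}(T)$ are at most $\mathrm{Mis}(T)$.

**Definition 2 (Attainable Rate).** A positive sequence $b(T)$ is *attainable* for a loss if one policy has loss at most $C_{\mathcal D,\theta}\,b(T)$ for all $T$, on every instance satisfying Assumption 1.

The constant may depend on the instance, but the policy may not. All our lower bounds use standard Gaussian noise and hold even for policies that know $T$ and $\mathcal D$. Only one arm has a random context in them, so they also apply when arms must be independent.

## 3 Stable Regret on a Fixed Instance

### 3.1 Span-Pessimistic Deferred Acceptance Algorithm

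The algorithm takes a nonincreasing sequence of candidate gaps $\Delta_t\in(0,1]$. Define
$$\eta_t=1+R\sqrt{(d+6)\log(1+t)},\qquad G_t=\frac{2Nd\,\eta_t^2\log(1+t)}{\Delta_t^2}.$$
We require $\Delta_t\to0$ and $G_t=o(t)$. The default choice is $\Delta_t=1/\log(t+2)$, for which $G_T=O(\log^4T)$.

**Algorithm 1: Span-Pessimistic Deferred Acceptance (SPDA).** Each player has an exploration sample, initially empty. From it, compute $V_i=I+\sum xx^\top$ and $\tilde\theta_i=V_i^{-1}\sum xy$. In round $t$, let $\tilde U_{ij}=\tilde\theta_i^\top x_j(t)$ and execute the first step that applies.

1. **Explore.** If $\eta_t\|x_j(t)\|_{V_i^{-1}}>\Delta_t$ for some $(i,j)$, take the lexicographically first such pair and play a matching containing it. Add that pair's observation to the exploration sample of $p_i$.
2. **Certify.** If $|\tilde U_{ij}-\tilde U_{ij'}|>2\Delta_t$ for all $i$ and all $j\ne j'$, play $\mathrm{DA}(\tilde U)$ and call the round *certified*.
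3. **Penalize.** Let $\mathcal C_t$ be the set of certified rounds in $[t/2,t)$, and write $z_{is}=x_{\mu_s(i)}(s)$. Compute
$$W_i=\sum_{s\in\mathcal C_t}z_{is}z_{is}^\top,\qquad \hat\theta_i=W_i^{+}\sum_{s\in\mathcal C_t}z_{is}\,y_i(s),$$
where $W_i^+$ is the pseudoinverse. Play $\mathrm{DA}(\hat U)$, where
$$\hat U_{ij}=\hat\theta_i^\top x_j(t)-\operatorname{dist}\big(x_j(t),\operatorname{range}W_i\big).$$

The first two steps follow BARB. The third resolves near-ties much finer than $\Delta_t$ without further exploration.

### 3.2 Theoretical Analysis

Let $\Sigma_i=\mathbb E[x_{\mu^*(i)}x_{\mu^*(i)}^\top]$. These matrices may be singular. Let $\lambda$ be the smallest *positive* eigenvalue among them, with $\lambda=1$ if they all vanish.

**Theorem 3.1 (Upper Bound).** *Under Assumption 1, SPDA has the following guarantees.*

*(i) For a constant $C$ independent of $T$,*
$$\mathrm{Reg}(T)\le G_T+c\Big(\frac{6NdR^2}{\lambda}\Big)^{\gamma/2}\sum_{t\le T}t^{-\gamma/2}+C.\tag{1}$$
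*With the default gaps this is $O(T^{1-\gamma/2})$, simultaneously for all $\gamma\in(0,2)$.*

*(ii) If the rankings are acyclic, the right side of (1) also bounds $\mathrm{Mis}(T)$.*

*(iii) For all rankings, $\mathrm{Mis}(T)\le G_T+2N+c\sum_{t\le T}(4\Delta_t)^\gamma$.*

*Proof Sketch.* Eventually almost all rounds are certified, and certified rounds play the benchmark. Hence $W_i$ has the same range as $\Sigma_i$, and on that range the estimation error is of order $t^{-1/2}$. The penalty leaves benchmark arms untouched and covers the unknown part of every other utility. Unless a near-tie at scale $t^{-1/2}$ occurs, $\mu_t^*$ therefore remains stable for $\hat U$, and deferred acceptance returns a matching at least as good for everyone. Appendix A gives the full proof.

**Remark 3.1.** The right side of (1) bounds the expected number of rounds in which *any* player falls below her benchmark. The guarantee does not rely on gains offsetting losses.

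### 3.3 Matching Lower Bounds

In this subsection, the lower bounds use $N=K=3$ and the common ranking $p_1\succ p_2\succ p_3$. A *margin family* is a set of instances that share one context distribution and satisfy Assumption 1 with one constant $c$.

**Theorem 3.2 (Fixed-Instance Lower Bound).** *Let $b(T)>0$ satisfy $\liminf_T b(T)/T^{1-\gamma/2}=0$. There is a margin family in which every policy has an instance with*
$$\limsup_{T\to\infty}\mathrm{Reg}(T)/b(T)=\infty.$$
*Consequently, $b$ is attainable for stable regret if and only if $b(T)=\Omega(T^{1-\gamma/2})$.*

Stable regret is signed, so a policy could try to repay a loss in one context with a gain in another. We prevent this by making the benchmark maximize a weighted welfare whose weights encode the unknown parameter. A mistake at the $k$-th scale then costs order $4^{-k}$, however small that scale is. The same construction gives the next theorem, and both proofs are in Appendix B.

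**Theorem 3.3 (Trade-off).** *There is a margin family containing an instance $\nu_0$ with the following property. If $0<\alpha<2/(2+\gamma)$ and a policy has $\mathrm{Reg}(T)=O(T^\alpha)$ on $\nu_0$, then its worst-case regret over the family is at least $T^{1-\gamma\alpha/2-o(1)}$.*

This trade-off is tight. For $1-\gamma/2\le\alpha\le2/(2+\gamma)$, run SPDA with $\Delta_t=t^{-\alpha/2}$. By Theorem 3.1, its regret is $\tilde O(T^\alpha)$ on every instance and $\tilde O(T^{1-\gamma\alpha/2})$ uniformly over instances with a given $c$.

When $\gamma=1$, the optimal pairs of exponents form the segment from $(1/2,3/4)$ to $(2/3,2/3)$. BARB lies at the second endpoint, since its minimax guarantee rules out regret $O(T^\alpha)$ on $\nu_0$ for every $\alpha<2/3$.

The last result of this section drops Assumption 1. It is proved in Appendix C.

**Theorem 3.4 (Almost Every Parameter).**

*(i) Suppose the $K$ contexts are almost surely distinct under $\mathcal D$. For Lebesgue-almost every $\theta$, default SPDA has $\mathrm{Reg}(T)\le O(T^{1/2+\varepsilon})$ for all $\varepsilon>0$.*

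*(ii) There are such a $\mathcal D$ and a nonempty open set $\Theta$ of parameters with the following property. For every policy, almost every $\theta\in\Theta$ satisfies $\limsup_T\mathrm{Reg}(T)/T^{1/2-\varepsilon}=\infty$ for all $\varepsilon>0$.*

## 4 Stability on a Fixed Instance

Step 3 of SPDA may return an unstable matching that Pareto dominates the benchmark. The next theorem determines when instability can be made as rare as regret.

**Theorem 4.1 (Dichotomy).** *Fix $N<K$ and any profile of rankings.*

*(i) If the profile is acyclic, the rate $T^{1-\gamma/2}$ is attainable for $\mathrm{Ins}$. There is a margin family in which every policy has an instance with $\limsup_T\mathrm{Ins}(T)/T^{1-\gamma/2}\ge1/4$.*

*(ii) If the profile is cyclic, the rate $T^{2/(2+\gamma)}\log^2(1+T)$ is attainable for $\mathrm{Ins}$. There is a margin family in which every policy has an instance with $\limsup_T\mathrm{Ins}(T)/T^{2/(2+\gamma)}\ge1/4$.*

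*For $N=K$, statement (ii) holds with $\mathrm{Mis}$ in place of $\mathrm{Ins}$.*

*Proof Sketch.* A cycle lets a player propose to an arm and start a rejection chain that later evicts her. Kesten (2010) calls such a player an interrupter. We use one to build a market in which an unknown number decides which matchings are stable, while no stable matching reveals anything about that number. Estimating it to accuracy $\tau$ costs about $\tau^{-2}$ unstable rounds, and failing to do so costs about $T\tau^\gamma$. One fixed instance poses this choice at infinitely many scales. Appendix D gives the full proof.

## 5 Conclusions and Discussions

On a fixed market, the $T^{2/3}$ regret of Lin et al. can be improved to $\sqrt T$ and no further. The improvement necessarily weakens the worst-case guarantee, so it is consistent with their minimax theorem. With spare arms, it extends to stability exactly when the rankings are acyclic.

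Our fixed-instance lower bounds hold along infinitely many horizons, as is usual for this notion of rate. They leave open whether regret can be $o(\sqrt T)$ on every instance at a speed that depends on the instance. A logarithmic gap also remains in Theorem 4.1(ii).

## A Proof of Theorem 3.1

Define the normalized margin
$$\rho=\min_i\min_{j\ne j'}\frac{|\theta_i^\top(x_j-x_{j'})|}{\|x_j-x_{j'}\|},$$
with $0/0=0$. Since $\|x_j-x_{j'}\|\le1$, we have $\rho\ge\delta_{\min}$. Assumption 1 therefore implies
$$\mathbb P(\rho\le s)\le cs^\gamma\quad\text{for all }s\ge0.\tag{2}$$
Parts (i) and (ii) will use only (2). Note that (2) implies $\delta_{\min}>0$ almost surely.

**Exploration rounds.** Put $\xi=\Delta_T/\eta_T\le1$. Each exploration of $p_i$ up to time $T$ multiplies $\det V_i$ by more than $1+\xi^2$. Since $\det V_i\le(1+T)^d$ and $\log(1+\xi^2)\ge\xi^2/2$, there are at most $G_T$ exploration rounds in total.

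**Certified rounds.** Let $\mathcal E_t$ be the event that $\|\tilde\theta_i-\theta_i\|_{V_i}\le\eta_t$ for all $i$ at the start of round $t$. By Lemma E.1, $\mathbb P(\mathcal E_t^c)\le Nt^{-3}$. On $\mathcal E_t$, a non-exploration round has $|\tilde U_{ij}-U_{ij}|\le\Delta_t$ for all $i,j$, by Cauchy–Schwarz. For such a round:

- if it is certified, all estimated rankings are correct and $\mu_t=\mu_t^*$;
- if $\delta_{\min}(t)>4\Delta_t$, it is certified.

Summing over $t$ proves (iii).

**Penalized rounds.** Define $W_i$ and $\hat\theta_i$ in every round, whether or not Step 3 is reached. Let $L_i=\operatorname{range}\Sigma_i$. Almost surely $x_{\mu^*(i)}\in L_i$, because $\mathbb E(h^\top x_{\mu^*(i)})^2=0$ for every $h\perp L_i$.

Let $\mathcal H_t$ be the event that, for every $i$, the range of $W_i$ is $L_i$ and all positive eigenvalues of $W_i$ are at least $\lambda t/6$. Let $\Pi_i$ be the orthogonal projection onto the range of $W_i$, and set
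$$\zeta_i=\hat\theta_i-\Pi_i\theta_i=W_i^+\sum_{s\in\mathcal C_t}z_{is}\,\epsilon_i(s).$$

The set of exploration rounds depends only on the contexts. Condition on all contexts and on the noise in those rounds. This determines $\mathcal C_t$, the vectors $z_{is}$ and the event $\mathcal H_t$. The noises in $\mathcal C_t$ remain independent and centered, with variance at most $R^2$. On $\mathcal H_t$, the conditional mean of $\|\zeta_i\|^2$ is thus at most
$$R^2\operatorname{tr}W_i^+\le 6dR^2/(\lambda t).$$

The event $\mathcal H_t$ and the vectors $\zeta_i$ depend only on rounds before $t$, so they are independent of $\rho(t)$. By (2) and Jensen's inequality,
$$\mathbb P\big(\mathcal H_t,\ \rho(t)\le\max_i\|\zeta_i\|\big)\le c\,\mathbb E\big[\mathbf 1_{\mathcal H_t}\max_i\|\zeta_i\|^\gamma\big]\le c\Big(\frac{6NdR^2}{\lambda t}\Big)^{\gamma/2}.\tag{3}$$

Suppose instead that $\mathcal H_t$ holds and $\max_i\|\zeta_i\|<\rho(t)$. Then $U'_{ij}=(\theta_i+\zeta_i)^\top x_j$ induces the same strict rankings as $U$. Since $\|\theta_i\|\le1$,
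$$U'_{ij}-\hat U_{ij}=\theta_i^\top(I-\Pi_i)x_j+\|(I-\Pi_i)x_j\|\ge0.$$
Equality holds when $x_j\in L_i$, and in particular for $j=\mu_t^*(i)$. By Lemma A.1, Step 3 gives every player at least her benchmark utility. If the rankings are acyclic, it returns $\mu_t^*$.

Every remaining round is an exploration round, or lies in $\mathcal E_t^c$, in $\mathcal H_t^c$, or in the event in (3). Each such round has regret at most one. This proves (i) and (ii) with $C=2N+\sum_t\mathbb P(\mathcal H_t^c)$, which is finite by Lemma A.2. ∎

**Lemma A.1.** *Let $U$ and $U'$ induce the same strict rankings, and let $\mu^*=\mathrm{DA}(U)$. Suppose $\hat U\le U'$ entrywise, with equality on the pairs of $\mu^*$. Then $\mu=\mathrm{DA}(\hat U)$ satisfies $U_{i,\mu(i)}\ge U_{i,\mu^*(i)}$ for all $i$. If the arms' rankings are acyclic, then $\mu=\mu^*$.*

*Proof.* Suppose the list that $\hat U$ gives to $p_i$ puts $a_j$ above $\mu^*(i)$. Then
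$$U'_{ij}\ge\hat U_{ij}\ge\hat U_{i,\mu^*(i)}=U'_{i,\mu^*(i)}.$$
Since $U'$ has no ties, $p_i$ truly prefers $a_j$. A pair blocking $\mu^*$ under the submitted lists would therefore block it under $U$. Hence $\mu^*$ is stable for the submitted lists.

By Lemma E.2(a), each player lists $\mu(i)$ weakly above $\mu^*(i)$, and by the display she weakly prefers it under $U$. For acyclic rankings $\mu^*$ is Pareto efficient by Lemma E.2(c), so $\mu=\mu^*$. ∎

**Lemma A.2.** *$\mathbb P(\mathcal H_t^c)=O(t^{-2})$.*

*Proof.* For $t\ge2$, the window $[t/2,t)$ contains $n\ge t/3$ rounds. Write $z^*_{is}=x_{\mu_s^*(i)}(s)$, and fix $\delta_0>0$ with $\mathbb P(\delta_{\min}\le\delta_0)\le\lambda/4$. Consider three events:

- $\|\sum_s z^*_{is}z_{is}^{*\top}-n\Sigma_i\|_{\rm op}\le n\lambda/4$ for all $i$, where the sum is over the window;
- at most $n\lambda/2$ rounds of the window have $\delta_{\min}\le\delta_0$;
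- $\mathcal E_s$ holds throughout the window.

The first two fail with probability $e^{-\Omega(t)}$, by Hoeffding's inequality applied entrywise. The third fails with probability $O(t^{-2})$.

For large $t$, we have $G_t\le n\lambda/2$ and $4\Delta_s\le\delta_0$ throughout the window. On the three events, at most $n\lambda$ rounds of the window are then uncertified, and each certified round has $z_{is}=z^*_{is}\in L_i$. Thus $\operatorname{range}W_i\subseteq L_i$. Since $\|z^*_{is}\|^2\le1/4$, every unit vector $h\in L_i$ satisfies
$$h^\top W_ih\ge n\lambda-n\lambda/4-n\lambda/4\ge\lambda t/6.$$
Hence $\mathcal H_t$ holds. ∎

## B Proofs of Theorems 3.2 and 3.3

### B.1 A Family with Near-Ties at Every Scale

Let $q=4^{-\max(1,1/\gamma)}$. Take positive scales with $\tau_1\le q$ and $\tau_{k+1}\le q\tau_k$. For a finite or infinite word $v$ over $\{-1,+1\}$, define
$$u(v)=\sum_l v_l\tau_l\in[-\tfrac13,\tfrac13],\qquad r(v)=1+\sum_l v_l4^{-l}\in[\tfrac23,\tfrac43].$$

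Each round draws a finite word $v$. For $k\ge2$, each word of length $k-1$ has probability $\tau_k^\gamma$. These probabilities sum to at most $\sum_{k\ge2}2^{k-1}4^{-k}=1/4$, and the empty word takes the remaining mass.

An instance is indexed by an infinite word $\omega$, through the number $\beta=u(\omega)$. We write $\omega^k$ for $\omega$ with its $k$-th sign flipped.

Our utility matrices have the form $U=\kappa(A(v)+\beta Z)$, where $A$ is bounded and $Z$ is a fixed matrix with entries in $\{0,\pm1\}$. They are realized in dimension $2N$ by
$$x_j=2\kappa\,(A_{\cdot j}(v),Z_{\cdot j}),\qquad\theta_i=\tfrac12(e_i+\beta e_{N+i}).$$
We fix $\kappa\in(0,1/2]$ small enough that $\|x_j\|\le1/2$. The context distribution does not depend on $\omega$. In each market below, two entries of a row differ either by $\kappa|\beta-u(v)|$ or by at least a positive constant.

**Lemma B.1.** *Suppose the longest common prefix of a finite word $v$ and $\omega$ has length $k-1$. Then $\beta-u(v)$ and $r(\omega)-r(v)$ both have sign $\omega_k$, and*
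$$|\beta-u(v)|\ge\tfrac23\tau_k,\qquad|r(\omega)-r(v)|\ge\tfrac23\,4^{-k}.$$
*Moreover, the instances form a margin family.*

*Proof.* If $v$ has length $k-1$, then $\beta-u(v)$ is $\omega_k\tau_k$ plus a tail of size at most $\tau_k/3$. Otherwise it is $2\omega_k\tau_k$ plus a tail of size at most $2\tau_k/3$. The argument for $r$ is identical.

For $0<\Delta<\frac23\tau_1$, let $k\ge2$ be the least index with $\frac23\tau_k\le\Delta$. If $|\beta-u(v)|\le\Delta$, then $v$ begins with $\omega_1\cdots\omega_{k-1}$. This has probability
$$\sum_{m\ge k}2^{m-k}\tau_m^\gamma\le2\tau_k^\gamma\le2(3\Delta/2)^\gamma,$$
uniformly in $\omega$. Larger $\Delta$ are covered by increasing $c$. ∎

Call a pair $(p_i,a_j)$ *informative* if $Z_{ij}\ne0$. Let $n_\omega(T)$ be the expected number of observations of informative pairs.

A *test* is a set $\mathcal T$ of matchings. Round $t$, with word $v$, is *wrong* if $\mathbf 1\{\mu_t\in\mathcal T\}\ne\mathbf 1\{u(v)<\beta\}$. Let $w_k(\omega,T)$ be the expected number of wrong rounds whose word equals $\omega_1\cdots\omega_{k-1}$.

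**Lemma B.2.** *If $k\ge2$ and $n_\omega(T)\le\tau_k^{-2}$, then $w_k(\omega,T)+w_k(\omega^k,T)\ge T\tau_k^\gamma/2$.*

*Proof.* The two instances differ only in the means of informative pairs, by $2\kappa\tau_k$. By the chain rule, the KL divergence between their histories is $2\kappa^2\tau_k^2n_\omega(T)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\phi_t\in[0,1]$ be the probability, given the history before round $t$, that the policy plays in $\mathcal T$ if the word is $\omega_1\cdots\omega_{k-1}$. The expectations of $\phi_t$ in the two instances differ by at most $1/2$. The correct answers are opposite by Lemma B.1, so the two conditional error probabilities sum to at least $1/2$. This word occurs with probability $\tau_k^\gamma$, independently of the history. Summing over $t$ gives the claim. ∎

**Lemma B.3.** *Let $f_k$ be measurable functions with $f_k(\omega)+f_k(\omega^k)\ge1$ for all $\omega$ and all $k\ge2$. Then some $\omega$ has $f_k(\omega)\ge1/2$ for infinitely many $k$.*

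*Proof.* Draw $\omega$ with independent uniform signs. Flipping one sign preserves its law, so each event $\{f_k\ge1/2\}$ has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/2$. ∎

### B.2 The Three-Player Market

Let all arms rank $p_1\succ p_2\succ p_3$. With $u=u(v)$ and $r=r(v)$, set
$$U=\kappa\begin{pmatrix}2+\beta-u&2&0\\1+r&0&1\\0&2&1\end{pmatrix}.$$
The only informative pair is $(p_1,a_1)$, and $\mathcal T$ is the set of matchings containing it. The benchmark assigns $(a_1,a_3,a_2)$ to $(p_1,p_2,p_3)$ if $u<\beta$, and $(a_2,a_1,a_3)$ otherwise.

Give the players weights $(1,1,r^*)$, where $r^*=r(\omega)$. In units of $\kappa$, the weighted welfare of a matching, complete or not, is bounded as follows.

- If $p_1$ has $a_1$, it is at most $\Phi_1=3+\beta-u+2r^*$, attained by $(a_1,a_3,a_2)$.
- If $p_1$ has $a_2$, it is at most $\Phi_2=3+r+r^*$, attained by $(a_2,a_1,a_3)$.
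- Otherwise, it is at most $1+r+2r^*<\Phi_2$.

Now $\Phi_1-\Phi_2=(\beta-u)+(r^*-r)$, and the two terms have the same sign by Lemma B.1. So the benchmark maximizes weighted welfare in every round, and a wrong round loses at least $\kappa|r^*-r|$. The weights sum to at most $10/3$. Hence, on instance $\omega$ and for every $k$,
$$\mathrm{Reg}(T)\ge\tfrac{\kappa}{5}\,4^{-k}\,w_k(\omega,T).\tag{4}$$

*Proof of Theorem 3.2.* Choose horizons $T_k$ with $b(T_k)\le8^{-k}T_k^{1-\gamma/2}$, growing fast enough that $\tau_k=T_k^{-1/2}$ are valid scales. Then $n_\omega(T_k)\le T_k=\tau_k^{-2}$ for every $\omega$.

By Lemmas B.2 and B.3, some $\omega$ has $w_k(\omega,T_k)\ge T_k^{1-\gamma/2}/4$ for infinitely many $k$. For these $k$, inequality (4) gives $\mathrm{Reg}(T_k)\ge\frac{\kappa}{20}2^k\,b(T_k)$. The characterization of attainable rates follows from this and Theorem 3.1(i). ∎

*Proof of Theorem 3.3.* Take $\tau_k=q^{k^2}$, and let $\nu_0$ be the instance $\omega=(-1,-1,\dots)$. There $u(v)>\beta$ for every finite $v$, so the benchmark always gives $p_2$ her favorite arm $a_1$. She loses at least $2\kappa/3$ whenever $p_1$ takes it, and these are exactly the wrong rounds. Thus, for some constant $C$ and all $k$,
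$$w_k(\omega,T)\le n_\omega(T)\le\tfrac{3}{2\kappa}\mathrm{Reg}_2(T)\le CT^\alpha.$$

For large $T$, let $k$ be the least index with $\tau_k^{-2}\ge CT^\alpha$. Then $k=O(\sqrt{\log T})$, so $\tau_k=T^{-\alpha/2-o(1)}$ and $4^{-k}=T^{-o(1)}$. Lemma B.2 gives
$$w_k(\omega^k,T)\ge T\tau_k^\gamma/2-CT^\alpha=T^{1-\gamma\alpha/2-o(1)},$$
because $\alpha<1-\gamma\alpha/2$. Apply (4) to the instance $\omega^k$. ∎

## C Proof of Theorem 3.4

**Part (i).** Fix $\gamma<1$. For a unit vector $z$, the integral of $|\theta_i^\top z|^{-\gamma}$ over the unit ball is finite and does not depend on $z$. The variable $\rho^{-\gamma}$ is bounded by a sum of at most $NK^2$ such terms. By Tonelli's theorem, $\mathbb E\rho^{-\gamma}<\infty$ for almost every $\theta$. Markov's inequality then gives (2), and Appendix A gives (1). Let $\gamma$ increase to one along a sequence.

**Part (ii).** We show that low regret forces a smooth function of the parameter to track a rough one. A related obstruction to unbiased estimation appears in Hirano and Porter (2012).

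*The market.* Let $\tau_k=2^{-k^2}$. Draw $u\in[-\frac12,\frac12]$ with density $1+\sum_{k\ge1}2^{-k}\cos(\pi u/\tau_k)$. Its distribution function is
$$F(\beta)=\tfrac12+\beta+\sum_{k\ge1}2^{-k}\frac{\tau_k}{\pi}\sin(\pi\beta/\tau_k).$$
In $\mathbb R^4$, take $x_1=(e_1+ue_4)/4$, $x_2=e_2/4$ and $x_3=e_3/4$. Write $\theta_i=\vartheta_i/4$, and let $\Theta$ correspond to a small open box around
$$\vartheta_1=(2,2,0,-1),\qquad\vartheta_2=(2,0,1,1),\qquad\vartheta_3=(0,2,1,0).$$
At the center, $16U$ has rows $(2-u,2,0)$, $(2+u,0,1)$ and $(0,2,1)$.

Put $\beta=(\vartheta_{11}-\vartheta_{12})/|\vartheta_{14}|$. If the box is small enough, then $|\beta|<1/4$, and the benchmark is $(a_1,a_3,a_2)$ for $u<\beta$ and $(a_2,a_1,a_3)$ for $u>\beta$.

*Low regret forces tracking.* Let $J_t$ indicate that $p_1$ has $a_1$, and let $g_T=T^{-1}\sum_t\mathbb EJ_t$. Let $n_0$ be the expected number of rounds in which $p_1$ has neither $a_1$ nor $a_2$. Her benchmark is her favorite arm, so $16\,\mathrm{Reg}_1\ge n_0$.

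Player $p_3$ can have $a_2$ only when $p_1$ does not, and her next best arm is $a_3$. Hence
$$16\,\mathrm{Reg}_3\ge(\vartheta_{32}-\vartheta_{33})\big(TF(\beta)-Tg_T-n_0\big).$$

For $p_2$, the advantage of $a_1$ over $a_3$ is $h(u)=\vartheta_{21}+u\vartheta_{24}-\vartheta_{23}$, which is positive and increasing. Sixteen times her loss in a round is at least
$$h(u)\big(J_t-\mathbf 1\{u<\beta\}\big)\ge h(\beta)\big(J_t-\mathbf 1\{u<\beta\}\big).$$
So $16\,\mathrm{Reg}_2\ge h(\beta)\,T\,(g_T-F(\beta))$. Together, the three bounds give an absolute constant $C_0$ with
$$T\,|g_T-F(\beta)|\le C_0\,\mathrm{Reg}(T).$$

Suppose the claim fails on a set of positive measure. By countable additivity and Fubini's theorem, we can fix $\varepsilon>0$, a constant $C$, and all coordinates except $\vartheta_{11}$, so that
$$|g_T(\beta)-F(\beta)|\le CT^{-1/2-\varepsilon}\quad\text{for all }T\text{ and all }\beta\in S,\tag{5}$$
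where $S$ has positive Lebesgue measure.

*The function $g_T$ is smooth.* The whole interaction can be simulated from i.i.d. variables $Y_1,\dots,Y_T\sim\mathcal N(\vartheta_{11}/16,1)$ and independent randomness whose law does not depend on $\vartheta_{11}$. The statistic $T^{-1/2}\sum_tY_t$ is sufficient. Therefore
$$g_T=\int\psi_T(y)\,\varphi\big(y-\sqrt T\,\vartheta_{11}/16\big)\,dy$$
for some $\psi_T:\mathbb R\to[0,1]$, where $\varphi$ is the standard normal density. Differentiating under the integral gives $|g_T^{(m)}(\beta)|\le C_mT^{m/2}$ for every $m$.

*The function $F$ is rough.* Fix an integer $m\ge2+1/\varepsilon$, and let $\nabla_k^m$ be the $m$-th forward difference with step $\tau_k$. It annihilates the affine part of $F$, and by periodicity all terms with index above $k$. It multiplies term $k$ by $(-2)^m$. For $k\ge2$, the earlier terms contribute at most
$$\sum_{l<k}2^{-l}\tau_k(\pi\tau_k/\tau_l)^{m-1}\le2\pi\,4^{-k}\tau_k.$$
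For large $k$, it follows that $|\nabla_k^mF(\beta)|\ge2^{-k-1}\tau_k$ whenever $|\sin(\pi\beta/\tau_k)|\ge1/2$.

Let $S_k=\{\beta:\beta+j\tau_k\in S\text{ for }j=0,\dots,m\}$. Continuity of translation in $L^1$ gives $|S\setminus S_k|\to0$. The Riemann–Lebesgue lemma gives $\int_S\sin^2(\pi\beta/\tau_k)\,d\beta\to|S|/2$. So for all large $k$, some $\beta\in S_k$ has $|\sin(\pi\beta/\tau_k)|\ge1/2$. At this point, (5) and the derivative bound give, for every $T$,
$$2^{-k-1}\tau_k\le2^mC\,T^{-1/2-\varepsilon}+C_m(\tau_k\sqrt T)^m.$$
With $T=\lceil\tau_k^{-2/(1+\varepsilon)}\rceil$, the right side is $O(\tau_k^{1+\varepsilon/(1+\varepsilon)})=o(2^{-k}\tau_k)$. This is a contradiction. ∎

## D Proof of Theorem 4.1

The upper bound in (i) is Theorem 3.1(ii). The upper bound in (ii) is Theorem 3.1(iii) with $\Delta_t=t^{-1/(2+\gamma)}$.

For the lower bounds, use Appendix B.1 with $\tau_k=q^k$. Utilities below are in units of $\kappa$, and all unspecified entries are distinct constants in $(0,1/2)$.

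**Part (i).** Give $p_1$ utility $2+\beta-u$ for $a_1$ and utility $2$ for $a_K$. For $2\le l\le N$, give $p_l$ utility $2$ for $a_l$.

The players have distinct favorites, so the benchmark gives each her favorite. By Lemma E.2(b), a stable matching uses $a_1$ if and only if $u<\beta$. Let $\mathcal T$ be the set of matchings that use $a_1$. Every wrong round is then unstable.

There is one informative pair, so $T_k=\lfloor\tau_k^{-2}\rfloor$ satisfies $n_\omega(T_k)\le\tau_k^{-2}$. By Lemmas B.2 and B.3, some $\omega$ has
$$\mathrm{Ins}(T_k)\ge T_k\tau_k^\gamma/4=(1/4-o(1))\,T_k^{1-\gamma/2}$$
for infinitely many $k$.

**Part (ii).** Relabel the cycle so that $p_2\succ_{a_1}p_1\succ_{a_1}p_3$ and $p_3\succ_{a_2}p_2$. For $4\le l\le N$, give $p_l$ utility $2$ for $a_l$. The first three players have the following utilities.

| | $a_1$ | $a_2$ | $a_3$ | $a_K$ |
|---|---|---|---|---|
| $p_1$ | $2+\beta-u$ | | $2$ | |
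| $p_2$ | $1-u$ | $2$ | | $1-\beta$ |
| $p_3$ | $2$ | $1$ | | |

The informative pairs are $(p_1,a_1)$ and $(p_2,a_K)$.

*Case I: $u>\beta$.* The favorites of $p_1,p_2,p_3$ are $a_3,a_2,a_1$, and the benchmark gives every player her favorite. By Lemma E.2(b), $a_K$ is unmatched in every stable matching. Since $a_K$ is the second choice of $p_2$, every stable matching gives her $a_2$. Then $p_3$ must have $a_1$, since otherwise $(p_3,a_2)$ would block.

*Case II: $u<\beta$.* In deferred acceptance, $a_1$ rejects $p_3$ for $p_1$. Next, $a_2$ rejects $p_2$ for $p_3$. Finally, $a_1$ rejects $p_1$ for $p_2$, and $p_1$ moves to $a_3$. By Lemma E.2(a), no stable matching contains $(p_1,a_1)$ or $(p_2,a_2)$. By Lemma E.2(b), none uses $a_K$.

In both cases, no stable matching contains an informative pair. Hence $n_\omega(T)\le2\,\mathrm{Ins}_\omega(T)$, where the subscript indicates the instance. Let $\mathcal T$ be the set of matchings that do not contain $(p_2,a_2)$. The two cases show that every wrong round is unstable.

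Set $T_k=\lceil\tau_k^{-2-\gamma}\rceil$. If $\mathrm{Ins}_\omega(T_k)<\tau_k^{-2}/2$, then Lemma B.2 applies and gives
$$\mathrm{Ins}_\omega(T_k)+\mathrm{Ins}_{\omega^k}(T_k)\ge\tau_k^{-2}/2.$$
Otherwise this inequality holds trivially. Apply Lemma B.3 to $f_k(\omega)=2\tau_k^2\,\mathrm{Ins}_\omega(T_k)$. It yields one $\omega$ with
$$\mathrm{Ins}_\omega(T_k)\ge\tau_k^{-2}/4=(1/4-o(1))\,T_k^{2/(2+\gamma)}$$
for infinitely many $k$.

If $N=K$, omit the last column of the table. The benchmarks in the two cases are unchanged. Every wrong round, and every round containing the informative pair, then differs from the benchmark. The same argument therefore applies to $\mathrm{Mis}$. ∎

## E Technical Lemmas

**Lemma E.1 (Abbasi-Yadkori et al., 2011, Theorem 2).** *Consider ridge regression with penalty one, predictable covariates, conditionally $R$-subgaussian noise and $\|\theta\|\le1$. With probability at least $1-\delta$, at all times the estimate $\tilde\theta$ and the regularized Gram matrix $V$ satisfy*
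$$\|\tilde\theta-\theta\|_V\le1+R\sqrt{\log\det V+2\log(1/\delta)}.$$

**Lemma E.2.** *In a one-to-one market with strict preferences, the following hold.*

*(a) Player-proposing deferred acceptance returns a stable matching that every player weakly prefers to every other stable matching (Gale and Shapley, 1962).*

*(b) All stable matchings use the same set of arms (McVitie and Wilson, 1970).*

*(c) If the arms' rankings are acyclic, the matching in (a) is Pareto efficient for the players among all matchings (Ergin, 2002, Theorem 1).*
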